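# A short proof of consistency for the Hüsler-Reiss Clusterpath estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block structure in the Hüsler-Reiss precision matrix gives a parsimonious description of extremal dependence. Capel, Demangeot, Meyer and Toulemonde (2026) estimate such a matrix with a fusion penalty. Their main theorem is a finite-sample error bound, from which consistency and partition recovery follow. We derive this theorem from a single equation: the derivative of the criterion at the estimator, taken in the direction of the error, is zero. The argument gives their bound with its constants, in the stronger Frobenius norm, and removes the square root from their rate. It also shows that consistency does not require their strong convexity assumption.

## 1 Introduction

Hüsler-Reiss distributions (Hüsler and Reiss, 1989) are standard models for the joint extremes of a random vector. Their dependence is encoded by a singular precision matrix (Engelke and Hitz, 2020; Hentschel et al., 2025). Capel et al. (2026) assume that this matrix has a block structure, and estimate it by adapting the Clusterpath penalty of Hocking et al. (2011) and Touw et al. (2024). Their Theorem 1 bounds the error of the resulting estimator, and their Theorem 2 deduces that the blocks are recovered.

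Their proof, the only one known to us, follows a convexity argument of Kato (2009). It introduces a population criterion with oracle weights and bounds its growth by a Taylor expansion. It then controls every empirical weight, compares the two criteria uniformly over a ball, and solves a quadratic inequality for the radius of the ball. Rothman et al. (2008) use a related localisation for the graphical lasso.

We work with the first-order condition instead. Testing this condition against the error is a known device, used for instance by Loh and Wainwright (2015), whose applications include the graphical lasso. We combine it with the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, which Guillot et al. (2012, Lemma 2) use to control the gradient of the log-determinant. Our bound (7) has the form familiar from the theory of self-concordant functions (Nesterov, 2004, Section 4.1). We claim no novelty for these tools, and we rely on no result from these works.

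The contribution of this note is twofold. First, the proof is simpler. It needs no population criterion, localisation, Taylor remainder, uniform bound or quadratic inequality, and it uses only the sign of the within-block weights. Second, the conclusion is stronger. The error is linear in the variogram error, and consistency holds without global strong convexity. The latter point matters because that assumption cannot hold on the whole parameter space (Remark 1). As in the original proof, the concentration inequality of Engelke et al. (2026) is the only probabilistic input. The finite-sample bound does not use it.

Section 2 fixes the notation and Section 3 recalls the estimator. Section 4 states the results, which are proved in Appendix A.

## 2 Theoretical background

### 2.1 Notation

The dimension $d\ge3$ is fixed; for $d=2$ the penalty below is identically zero. For a matrix $M$, the norms $\|M\|_1$ and $\|M\|_\infty$ are entrywise, $\|M\|_F$ is the Frobenius norm and $\|M\|_{\rm op}$ is the spectral norm. Thus
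$$\|M\|_\infty\le\|M\|_{\rm op}\le\|M\|_F\le d\|M\|_\infty .$$
We write $\Pi$ for the orthogonal projection onto $H=\mathbf 1_d^\perp$. Pairs $(i,j)$ always satisfy $1\le i<j\le d$.

### 2.2 The Hüsler-Reiss precision matrix

We identify symmetric matrices having zero row sums with symmetric operators on $H$. Those that are positive definite on $H$ form a convex cone $\mathcal{SP}_d^1$, which is open in this space. On this cone, the pseudo-determinant $|\Theta|_+$ and the pseudo-inverse $\Theta^+$ are the ordinary determinant and inverse on $H$.

A Hüsler-Reiss variogram $\Gamma^\star$ is a symmetric matrix with zero diagonal whose quadratic form is negative definite on $H$. Its precision matrix $\Theta^\star\in\mathcal{SP}_d^1$ is defined by
$$\Sigma^\star:=(\Theta^\star)^+=-\tfrac12\Pi\Gamma^\star\Pi. \tag{1}$$
We set $\kappa=\|\Theta^\star\|_{\rm op}$.

### 2.3 Hüsler-Reiss block model

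For a symmetric matrix $M$, let
$$\mathbf v_{ij}(M)=(M_{i\ell}-M_{j\ell})_{\ell\ne i,j},\qquad D_{ij}(M)=\|\mathbf v_{ij}(M)\|_2 .$$
The seminorm $D_{ij}(M)$ is the dissimilarity written $D(\mathbf M_{i\cdot},\mathbf M_{j\cdot})$ by Capel et al. (2026). We have $D_{ij}(M)^2\le2\sum_{\ell\ne i,j}(M_{i\ell}^2+M_{j\ell}^2)$, and each of these entries occurs twice in $M$. Hence
$$D_{ij}(M)\le\|M\|_F\qquad\text{and}\qquad D_{ij}(M)\le2(d-2)\|M\|_\infty. \tag{2}$$

The blocks of $\Theta^\star$ are described by the set $T^\star=\{(i,j):D_{ij}(\Theta^\star)=0\}$ of pairs lying in a common block. Put
$$\rho^\star=\max_{(i,j)}D_{ij}(\Theta^\star),\qquad \varepsilon^\star=\min_{(i,j)\notin T^\star}D_{ij}(\Theta^\star),\qquad \mu^\star=\min_{(i,j)\notin T^\star}D_{ij}(\Gamma^\star).$$
An empty minimum is $+\infty$ and an empty maximum is $0$.

Note that $\mu^\star>0$. Indeed, if $D_{ij}(\Gamma^\star)=0$, then swapping the indices $i$ and $j$ leaves $\Gamma^\star$ unchanged. By (1) it also leaves $\Theta^\star$ unchanged, so $(i,j)\in T^\star$.

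## 3 Clusterpath estimator for Hüsler-Reiss block models

Let $\hat\Gamma_n$ be a symmetric estimate of $\Gamma^\star$, and let $\lambda\ge0$ and $\zeta_n>0$. Define
$$L(\Theta)=-\log|\Theta|_+-\tfrac12\operatorname{tr}(\hat\Gamma_n\Theta),\qquad \hat w_{ij}=\exp\{-\zeta_nD_{ij}(\hat\Gamma_n)^2\}.$$
The Hüsler-Reiss Clusterpath (HRC) estimator $\hat\Theta=\hat\Theta_n(\lambda)$ is the minimiser over $\mathcal{SP}_d^1$ of
$$L_{\mathcal P}(\Theta)=L(\Theta)+\lambda\sum_{i<j}\hat w_{ij}D_{ij}(\Theta)^2. \tag{3}$$
This criterion is strictly convex, so it has at most one minimiser. Given a threshold $\varepsilon_f>0$, the blocks are estimated by
$$\hat T_\lambda(\varepsilon_f)=\{(i,j):D_{ij}(\hat\Theta)\le\varepsilon_f\}.$$

**Definition 1.** Let $S>0$. We say that $L$ is *$S$-convex at* $\Theta\in\mathcal{SP}_d^1$ if $\nabla^2L(\Theta)(M,M)\ge S$ for every $M\in\mathcal{SP}_d^1$ with $\|M\|_F=1$.

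In an orthonormal eigenbasis of $\Theta$ on $H$, with eigenvalues $\theta_p$,
$$\nabla^2L(\Theta)(M,M)=\operatorname{tr}(\Theta^+M\Theta^+M)=\sum_{p,q}\frac{M_{pq}^2}{\theta_p\theta_q}.$$
The infimum over these $M$ is $\|\Theta\|_{\rm op}^{-2}$. It is approached as $M\to\mathbf u\mathbf u^\top$, where $\mathbf u$ is a leading unit eigenvector. Therefore
$$L\text{ is $S$-convex at }\Theta\iff\|\Theta\|_{\rm op}^2\le1/S. \tag{4}$$

**Remark 1.** Capel et al. (2026) assume that $L$ is $S$-convex at every point of $\mathcal{SP}_d^1$. Since the cone is unbounded, (4) shows that no $S>0$ has this property. We do not take advantage of this. Below, the condition is required at two points, at one point, or not at all, and each of these weaker hypotheses can be met.

## 4 Statistical framework

### 4.1 Concentration of the empirical variogram

For the asymptotic statements, we observe $n$ independent copies of a vector $\mathbf X$ in the domain of attraction of a Hüsler-Reiss Pareto vector $\mathbf Y$ with variogram $\Gamma^\star$. We take for $\hat\Gamma_n$ the empirical variogram of Engelke and Volgushev (2022), based on $k=k_n$ exceedances per margin.

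**Assumption 1.** The margins $F_1,\dots,F_d$ of $\mathbf X$ are continuous. For some $\tilde K,\beta'>0$, all index sets $J$ of size 2 or 3, and all $q\in(0,1]$,
$$\sup_{\mathbf x\in[0,1]^{|J|}}\left|\frac1q\,\mathbb P\big(F_J(\mathbf X_J)>\mathbf 1-q\mathbf x\big)-\frac{\mathbb P(\mathbf Y_J>1/\mathbf x)}{\mathbb P(Y_1>1)}\right|\le\tilde Kq^{\beta'}.$$

The next result is the Hüsler-Reiss case of Theorem 1 in Engelke et al. (2026); see also their Proposition S3 and Remark 2. We state it in the form used by Capel et al. (2026).

**Proposition 1** (Engelke et al., 2026). *Let Assumption 1 hold, and fix $\alpha\in(0,1)$ and $0<\beta<\beta'$. There are positive constants $C,c,M_0$ such that, whenever $n^\alpha\le k\le n/2$ and $M_0d^3\exp\{-ck/(\log n)^8\}\le\varepsilon<1$,*
$$\mathbb P\big(\|\hat\Gamma_n-\Gamma^\star\|_\infty>\delta_n(\varepsilon)\big)\le\varepsilon,$$
*where*
$$\delta_n(\varepsilon)=C\left\{\Big(\frac kn\Big)^\beta\log^2\frac nk+\frac{1+\sqrt{c^{-1}\log(M_0d^3/\varepsilon)}}{\sqrt k}\right\}.$$

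Every fixed $\varepsilon$ is admissible for large $n$, and changing it alters $\delta_n(\varepsilon)$ by a bounded factor. With $\delta_n=\delta_n(\varepsilon)$, we thus have
$$\|\hat\Gamma_n-\Gamma^\star\|_\infty=O_{\mathbb P}(\delta_n). \tag{5}$$
No other property of the sample will be used.

### 4.2 A deterministic inequality

Let $\eta_n=\max_{(i,j)\notin T^\star}\hat w_{ij}$ be the largest weight between distinct blocks, and set
$$g_n=\tfrac d2\|\hat\Gamma_n-\Gamma^\star\|_\infty+\lambda d^2\rho^\star\eta_n .$$

**Proposition 2.** *For every $\lambda\ge0$, a minimiser $\hat\Theta$ of (3) satisfies*
$$\|\hat\Theta-\Theta^\star\|_F\le g_n\,\|\Theta^\star\|_{\rm op}\,\|\hat\Theta\|_{\rm op}. \tag{6}$$
*If $\kappa g_n<1$, then the minimiser exists and*
$$\|\hat\Theta-\Theta^\star\|_F\le\frac{\kappa^2g_n}{1-\kappa g_n}. \tag{7}$$

### 4.3 Consistency of the HRC estimator and partition recovery

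For $\delta_n>0$ and $S>0$, Capel et al. (2026) define
$$a_n=\max\Big(1-e^{-4(d-2)^2\zeta_n\delta_n^2},\ e^{-\zeta_n(\mu^\star-2(d-2)\delta_n)^2}\Big)$$
and
$$b_n(\lambda)=\frac{\delta_n+4\lambda(d-2)\rho^\star a_n+\sqrt{\Lambda_n'}}{S/d^2-8\lambda(d-2)^2a_n},$$
where
$$\Lambda_n'=\big(\delta_n+4\lambda(d-2)\rho^\star a_n\big)^2+\frac{2S}{d^2}\Big(\lambda(\rho^\star)^2a_n+\frac{\|\Theta^\star\|_1}{d^2}\delta_n\Big).$$
We read $b_n(\lambda)=+\infty$ when its denominator is zero. Their constant in the rate is $\tilde C=d^2(\rho^\star)^2/\|\Theta^\star\|_1$.

**Theorem 1** (Error bound and consistency). *In (a) and (b), suppose that $\|\hat\Gamma_n-\Gamma^\star\|_\infty\le\delta_n$ and $8\lambda d^2(d-2)^2a_n\le S$.*

*(a) If $L$ is $S$-convex at $\Theta^\star$ and at the estimator $\hat\Theta$, then*
$$\|\hat\Theta-\Theta^\star\|_\infty\le\|\hat\Theta-\Theta^\star\|_F\le\frac{d\delta_n/2+2\lambda d^2\rho^\star a_n}{S}\le\frac{b_n(\lambda)}4 .$$

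*(b) If $L$ is $S$-convex at $\Theta^\star$ and $b_n(\lambda)\le3\kappa$, then $\hat\Theta$ exists and $\|\hat\Theta-\Theta^\star\|_F\le b_n(\lambda)$.*

*(c) Suppose only that (5) holds, that $\delta_n\to0$ and that $\zeta_n\to\infty$. Let $\lambda\ge0$ be fixed or a bounded sequence. Then $\hat\Theta$ exists with probability tending to one and, for every $0<\gamma<(\mu^\star)^2$,*
$$\|\hat\Theta-\Theta^\star\|_F=O_{\mathbb P}\big(\delta_n+\lambda\rho^\star e^{-\gamma\zeta_n}\big). \tag{8}$$
*In particular,*
$$\|\hat\Theta-\Theta^\star\|_\infty=O_{\mathbb P}\Big(\sqrt{\delta_n+\tilde C\lambda a_n}\Big). \tag{9}$$

Parts (a) and (c) contain the two assertions of Theorem 1 in Capel et al. (2026), since their conditions $\zeta_n\to\infty$ and $\zeta_n=o(\delta_n^{-2})$ imply $\delta_n\to0$. In part (b), the choice $S=\kappa^{-2}$ always satisfies the convexity hypothesis, by (4).

**Theorem 2** (Partition recovery). *In the setting of Theorem 1(a) or 1(b),*
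$$D_{ij}(\hat\Theta)\le b_n(\lambda)\ \text{ if }(i,j)\in T^\star,\qquad D_{ij}(\hat\Theta)\ge\varepsilon^\star-b_n(\lambda)\ \text{ otherwise}.$$
*In the setting of Theorem 1(c), $\mathbb P(\hat T_\lambda(\varepsilon_f)=T^\star)\to1$ for every $0<\varepsilon_f<\varepsilon^\star$.*

This contains Theorem 2 of Capel et al. (2026), which has $2(d-2)b_n(\lambda)$ in place of $b_n(\lambda)$.

**Remark 2.** Take $\zeta_n=(\log n)^2$, one of the choices in their simulations, and $\delta_n$ as in Proposition 1. Then (8) gives the rate $O_{\mathbb P}(\delta_n)$ for every fixed $\lambda$, whereas (9) gives at best $O_{\mathbb P}(\sqrt{\delta_n})$.

**Remark 3.** If $\lambda=0$ and $\hat\Gamma_n=t\Gamma^\star$, then $\hat\Theta=\Theta^\star/t$. Letting $t\to1$ shows that a deterministic bound cannot be better than linear in $\|\hat\Gamma_n-\Gamma^\star\|_\infty$. Letting $t\to0$ shows that part (b) needs some smallness condition.

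## 5 Conclusion

The guarantees for the HRC estimator follow from its first-order condition. The gradient of the penalty is monotone, so only its value at $\Theta^\star$ matters, and the pairs within a block contribute nothing to that value. The log-determinant provides the required curvature through an exact identity. Like those of Capel et al. (2026), these results concern the exact minimiser of (3) rather than the iterates of the fusion algorithm.

## A Proofs

### A.1 Proof of Proposition 2

Write $\Delta=\hat\Theta-\Theta^\star$, $\hat\Sigma=\hat\Theta^+$ and $E=\hat\Gamma_n-\Gamma^\star$. The cone is open, so $t\mapsto L_{\mathcal P}(\hat\Theta+t\Delta)$ has derivative zero at $t=0$. By (1), $-\frac12\operatorname{tr}(\Gamma^\star\Delta)=\operatorname{tr}(\Sigma^\star\Delta)$, and this condition reads
$$\operatorname{tr}\{(\Sigma^\star-\hat\Sigma)\Delta\}=\tfrac12\operatorname{tr}(E\Delta)-2\lambda\sum_{i<j}\hat w_{ij}\,\mathbf v_{ij}(\hat\Theta)^\top\mathbf v_{ij}(\Delta). \tag{10}$$

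Since $\Sigma^\star-\hat\Sigma=\Sigma^\star\Delta\hat\Sigma$, the left-hand side equals $\|N\|_F^2$, where $N=(\Sigma^\star)^{1/2}\Delta\hat\Sigma^{1/2}$.

On the right-hand side, the linearity of $\mathbf v_{ij}$, the Cauchy-Schwarz inequality and (2) give
$$-\mathbf v_{ij}(\hat\Theta)^\top\mathbf v_{ij}(\Delta)=-\mathbf v_{ij}(\Theta^\star)^\top\mathbf v_{ij}(\Delta)-D_{ij}(\Delta)^2\le D_{ij}(\Theta^\star)\|\Delta\|_F .$$
The product $\hat w_{ij}D_{ij}(\Theta^\star)$ is zero on $T^\star$ and at most $\eta_n\rho^\star$ elsewhere. There are fewer than $d^2/2$ pairs, and $\operatorname{tr}(E\Delta)\le d\|E\|_\infty\|\Delta\|_F$. The right-hand side of (10) is therefore at most $g_n\|\Delta\|_F$.

As $\Delta=(\Theta^\star)^{1/2}N\hat\Theta^{1/2}$, we obtain
$$\|\Delta\|_F^2\le\|\Theta^\star\|_{\rm op}\|\hat\Theta\|_{\rm op}\|N\|_F^2\le\|\Theta^\star\|_{\rm op}\|\hat\Theta\|_{\rm op}\,g_n\|\Delta\|_F,$$
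which proves (6). When $\kappa g_n<1$, inserting $\|\hat\Theta\|_{\rm op}\le\kappa+\|\Delta\|_F$ in (6) gives (7).

It remains to check existence when $\tau=\kappa^{-1}-g_n$ is positive. Let $\Theta\in\mathcal{SP}_d^1$ have eigenvalues $\theta_p$ on $H$. Since $\Sigma^\star\succeq\kappa^{-1}\Pi$ and $\frac12\|E\|_{\rm op}\le g_n$,
$$L_{\mathcal P}(\Theta)\ge-\log|\Theta|_++\operatorname{tr}\{(\Sigma^\star-\tfrac12E)\Theta\}\ge\sum_{p=1}^{d-1}(\tau\theta_p-\log\theta_p).$$
Each summand is bounded below and tends to $+\infty$ as $\theta_p\to0$ or $\theta_p\to\infty$. The continuous function $L_{\mathcal P}$ thus has compact sublevel sets in $\mathcal{SP}_d^1$, and it attains its minimum. $\square$

### A.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For (a) and (b), we first show that $\eta_n\le2a_n$. Put $x=2(d-2)\delta_n$.

- If $x\le\mu^\star$, then (2) gives $D_{ij}(\hat\Gamma_n)\ge\mu^\star-x\ge0$ outside $T^\star$. Hence $\eta_n\le e^{-\zeta_n(\mu^\star-x)^2}\le a_n$.
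- If $x>\mu^\star$, then $(\mu^\star-x)^2\le x^2$, so the two terms defining $a_n$ sum to at least $1$. Hence $\eta_n\le1\le2a_n$.

The numerator of $b_n(\lambda)$ is at least $2(\delta_n+4\lambda\rho^\star a_n)$, and its denominator lies in $[0,S/d^2]$. Therefore
$$g_n\le d\delta_n/2+2\lambda d^2\rho^\star a_n\le Sb_n(\lambda)/4. \tag{11}$$

(a) By (4), $\|\Theta^\star\|_{\rm op}\|\hat\Theta\|_{\rm op}\le1/S$. The claim follows from (6) and (11).

(b) By (4) and (11), $\kappa^2g_n\le b_n(\lambda)/4$, and so $\kappa g_n\le3/4$. The claim follows from (7).

(c) By (5), $D_{ij}(\hat\Gamma_n)\to D_{ij}(\Gamma^\star)$ in probability. Hence $\eta_n\le e^{-\gamma\zeta_n}$ with probability tending to one, and
$$g_n=O_{\mathbb P}(\delta_n+\lambda\rho^\star e^{-\gamma\zeta_n})=o_{\mathbb P}(1).$$
Proposition 2 now gives existence and (8).

If $\rho^\star=0$, then (9) is immediate. Otherwise take $\gamma=(\mu^\star)^2/2$. For large $n$ we have $2(d-2)\delta_n\le\mu^\star$, so $a_n\ge e^{-\zeta_n(\mu^\star)^2}$, that is, $e^{-\gamma\zeta_n}\le\sqrt{a_n}$. Since $\delta_n$ and $\lambda$ are bounded,
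$$(\delta_n+\lambda\rho^\star e^{-\gamma\zeta_n})^2\le2\delta_n^2+2\lambda^2(\rho^\star)^2a_n=O(\delta_n+\tilde C\lambda a_n),$$
which proves (9). $\square$

*Proof of Theorem 2.* By (2), every pair satisfies
$$|D_{ij}(\hat\Theta)-D_{ij}(\Theta^\star)|\le\|\hat\Theta-\Theta^\star\|_F .$$
The two inequalities therefore follow from Theorem 1(a) or 1(b). Moreover, $\hat T_\lambda(\varepsilon_f)=T^\star$ as soon as $\|\hat\Theta-\Theta^\star\|_F<\min(\varepsilon_f,\varepsilon^\star-\varepsilon_f)$. By (8), the probability of this event tends to one. $\square$
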